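# A faster pseudo-polynomial algorithm for concave production-transportation problems with a fixed number of factories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider concave production-transportation problems with integer data, $m$ sources and $n$ terminals, where a fixed number $k\ge3$ of the sources are factories and the production cost is given by a value oracle. Let $\mu=\min\{m,n\}$, let $\delta$ be the total production, and let $L$ be the bit length of the costs and of the total demand. For every fixed $\eta>0$ we solve the problem deterministically, with no nondegeneracy assumption, in time
$$O\big((\mu^{k/(k-1)+\eta}\,\delta^{k-1}+\mu(mn)^{1+\eta})L^2\big).$$
For $k=3$, the coefficient $(m+n)n^2$ of $\delta^2$ in Kuno's bound is thus replaced by $\mu^{3/2+\eta}L^2$. For every network, the number of oracle calls is within one of the fewest that a deterministic algorithm can guarantee.

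*Key words.* Global optimization, low rank concave minimization, production-transportation problem, sparsification, pseudo-polynomial algorithm.

## 1. Introduction

Economies of scale lead to concave costs, and hence to problems with many local minima. When the nonlinearity is confined to a few variables, one can treat these as parameters of a linear problem and search the parameter space. The running time is then the number of parameter values visited, multiplied by the cost of reoptimizing at each of them. This paper is mainly about the second factor.

A firm ships one commodity from $m$ sources to $n$ terminals at linear cost. Among the sources, $k$ are factories with a joint concave production cost $g$. The others are warehouses with given stocks. The factories must together produce the $\delta$ units of demand that the warehouses cannot cover.

Tuy et al. [14] gave a strongly polynomial algorithm for a fixed number of sources, all of them factories, but its running time is exponential in $m$. For $k=3$ and any number of warehouses, Kuno [11, Theorem 5.4] obtained a bound of
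$$O\big((m+n)n^2\delta^2+H(m,n)\big) \tag{1.1}$$
arithmetic operations and $O(n^2\delta^2)$ evaluations of $g$. Here $H(m,n)$ is the cost of solving a Hitchcock problem. Under a nondegeneracy assumption his bound is $O((m+n)\delta^2+H(m,n))$ [11, Theorem 4.2]. See [12] for a related pseudo-polynomial method and [13] for branch-and-bound.

A more demanding benchmark than (1.1) is to scan the $O(\delta^{k-1})$ integral production vectors, spending one shortest path computation on each. This costs about $mn$ operations per vector. Calling an almost-linear-time flow algorithm [4, 6] at each vector does no better. We know of no earlier method that is subquadratic per vector on degenerate instances with $m=n$.

Our main result, Theorem 4.1, lowers the cost per vector to $\mu^{k/(k-1)+\eta}L^2$, after preprocessing that amounts to $\mu+1$ Hitchcock problems. For $k=3$ and $m=n$, ignoring the factors $L^2$ and $n^\eta$, the comparison is as follows.

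| Method | Running time |
|---|---|
| Kuno [11], without the nondegeneracy assumption | $n^3\delta^2+H(n,n)$ |
| One shortest path per production vector | $n^2\delta^2+H(n,n)$ |
| Theorem 4.1 | $n^{3/2}\delta^2+n^3$ |

The last line is the smallest once $\delta$ is well above $\sqrt n$. The exponent of $\mu$ tends to $1$ as $k$ grows, and the leading term depends only on the smaller side of the network.

The method rests on one observation. Suppose that supplies and demands vary within a window of width $w$. Then the arcs that a node $v$ needs anywhere in the window are revealed by a single Hitchcock problem, in which all $w$ free units are placed at $v$. Doing this for every $v$ leaves $O(\mu w)$ relevant arcs, and we repeat the step on smaller and smaller windows.

The monotonicity behind this observation is of the kind studied by Granot and Veinott [10]. The size bound resembles that of the single-source multipath preservers of Bilò et al. [3]. Shrinking a graph recursively for batches of related instances is an idea used by Eppstein [7] for spanning trees. Our contribution is a pruning step that costs one flow computation per node and remains valid under arbitrary ties, together with the resulting time bound.

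Section 2 reduces the problem to tabulating a value function and determines how many evaluations of $g$ are needed. Section 3 develops the pruning step. Section 4 gives the algorithm, including a variant whose operation count is independent of $L$. Section 5 returns to Kuno's nondegenerate case with $k=3$ and replaces the factor $m+n$ by $\mu\log(m+n)$, which is an improvement when the two sides differ in size by more than a logarithmic factor.

## 2. Formulation of the problem

Let sources $1,\dots,k$ be the factories. The problem is
$$
[\mathrm P]\quad\left|\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}+g(\mathbf y)\\
\text{subject to}&\displaystyle\sum_{j=1}^n x_{ij}=\begin{cases}y_i,&i\le k,\\ a_i,&i>k,\end{cases}\\
&\displaystyle\sum_{i=1}^m x_{ij}=b_j,\quad j=1,\dots,n,\\
&\mathbf x\ge\mathbf 0,\quad \mathbf y\ge\mathbf 0 .
\end{array}\right.
$$
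As in [11], the $a_i$, $b_j$ and $c_{ij}$ are positive integers, $g:\mathbf R^k\to\mathbf R$ is concave, and $\delta=\sum_jb_j-\sum_{i>k}a_i>0$. Put
$$\mu=\min\{m,n\},\qquad L=\log_2\Big(2+\sum_jb_j+\max_{i,j}c_{ij}\Big).$$
The number $k\ge3$ is fixed, and implied constants may depend on $k$ and $\eta$. We take $H(m,n)\ge mn$ to be a bound on the number of arithmetic operations needed to find an optimal basis of a Hitchcock problem and its multipliers.

### 2.1. Reduction to the master problem

Fixing $\mathbf y$ in the simplex $\Delta=\{\mathbf y\ge\mathbf 0\mid\sum_ty_t=\delta\}$ gives a Hitchcock problem $[\mathrm P(\mathbf y)]$. Its optimal value $f(\mathbf y)$ is a convex polyhedral function of $\mathbf y$, and [P] amounts to minimizing $f+g$ over $\Delta$. Let $\mathcal V$ be the set of $\mathbf y$ for which $(\mathbf y,f(\mathbf y))$ is a vertex of the epigraph of $f$.

**Lemma 2.1.** *The points of $\mathcal V$ are integral, and one of them minimizes $f+g$ over $\Delta$. An integral $\mathbf y\in\Delta$ belongs to $\mathcal V$ if and only if*
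$$f(\mathbf y+\mathbf d)+f(\mathbf y-\mathbf d)>2f(\mathbf y) \tag{2.1}$$
*for every $\mathbf d=\mathbf e_i-\mathbf e_{i'}$, $i\ne i'$, with $\mathbf y\pm\mathbf d\in\Delta$.*

*Proof.* The feasible set of [P] is a network flow polytope, so its vertices are integral. Each vertex of the epigraph is the image of one of them under $(\mathbf x,\mathbf y)\mapsto(\mathbf y,\mathbf c\cdot\mathbf x)$. The function $g(\mathbf y)+t$ is concave and increasing in $t$, so its minimum over the epigraph is attained at a vertex.

Condition (2.1) is clearly necessary. Conversely, let $\mathbf y\notin\mathcal V$ be integral. Then $\mathbf y$ is the midpoint of distinct points $\mathbf y^\pm\in\Delta$ with $f(\mathbf y^+)+f(\mathbf y^-)=2f(\mathbf y)$. Let $\mathbf x^\pm$ be corresponding optimal solutions. Their average $\bar{\mathbf x}$ is optimal for $\mathbf y$.

The flow decomposition of $\mathbf x^+-\mathbf x^-$ contains a path between two factories $i$ and $i'$, and $\bar{\mathbf x}$ is positive on every arc of this path. Sending a small amount $\varepsilon$ along it in either direction gives
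$$f(\mathbf y+\varepsilon\mathbf d)+f(\mathbf y-\varepsilon\mathbf d)\le2f(\mathbf y),\qquad \mathbf d=\mathbf e_i-\mathbf e_{i'}.$$
Since $\mathbf y$ is integral, $\mathbf y\pm\mathbf d\in\Delta$. Moreover $f$ is affine between $\mathbf y$ and each of $\mathbf y\pm\mathbf d$, because a shortest augmenting path for an integral optimal solution can carry a whole unit. Hence (2.1) fails. □

Our algorithms evaluate $g$ exactly on $\mathcal V$. A standard adversary argument shows that this is essentially the least possible.

**Proposition 2.2.** *Fix the data $a_i,b_j,c_{ij}$. A deterministic algorithm that solves [P] for every concave $g$, using only values of $g$, makes at least $|\mathcal V|-1$ evaluations for some $g$.*

*Proof.* For each $\mathbf v\in\mathcal V$ choose an affine function $h_{\mathbf v}$ that equals $f$ at $\mathbf v$ and is smaller elsewhere on $\Delta$. For large $M$, the convex function
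$$\tilde f(\mathbf y)=\min_{\mathbf y'\in\Delta}\{f(\mathbf y')+M\|\mathbf y-\mathbf y'\|_1\}$$
extends $f$ to $\mathbf R^k$ and exceeds each $h_{\mathbf v}$ everywhere except at $\mathbf v$.

Run the algorithm on $g=-\tilde f$, and suppose that some $\mathbf v\in\mathcal V$ is neither queried nor output. For small $\varepsilon>0$, the concave function $-\max\{\tilde f,h_{\mathbf v}+\varepsilon\}$ agrees with $g$ at all queried points and at the output. It therefore produces the same run. For this function the output has objective value at least $0$, while $\mathbf v$ has value $-\varepsilon$, a contradiction. □

**Example 2.1.** Let $m=k$, $n=\delta$, $b_j=1$ and $c_{ij}=(k+1-i)j$. At integral points $f(\mathbf y)=\sum_{t=1}^kY_t(Y_t+1)/2$, where $Y_t=y_1+\dots+y_t$. Condition (2.1) always holds, so $|\mathcal V|$ attains its largest possible value $\binom{\delta+k-1}{k-1}$. □

### 2.2. Hitchcock problems on subgraphs

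A Hitchcock problem is symmetric in its two sides. From now on $I$ denotes the smaller side and $J$ the other, so $|I|=\mu$. The factories may lie on either side. Arcs are written $(i,j)\in I\times J$. Every simple path or cycle has at most $2\mu$ arcs.

A *margin* is a nonnegative integral vector $\mathbf r$ on $I\cup J$ whose sums over $I$ and over $J$ agree. For $A\subseteq I\times J$, let $[A,\mathbf r]$ be the Hitchcock problem with margin $\mathbf r$ that may use only the arcs of $A$. For integral $\mathbf y\in\Delta$, let $\mathbf r(\mathbf y)$ be the margin of $[\mathrm P(\mathbf y)]$.

We use two known results for networks with at most $\sigma$ nodes and arcs.

**(F1)** *Successive shortest paths* [2, Section 9.7]. Suppose that an integral optimal solution of $[A,\mathbf r]$ and optimal node potentials are given, and that $[A,\mathbf r']$ is feasible. The same objects for $[A,\mathbf r']$ are obtained by at most $\|\mathbf r-\mathbf r'\|_1/2$ augmentations. Each follows a simple path from an excess node to a deficit node and takes $O(\sigma\log\sigma)$ arithmetic operations.

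**(F2)** *Almost-linear-time flows* [4, Theorem 1.1]. If demands and capacities are integers bounded by $U$ and costs are integers bounded by $C$, an integral minimum-cost flow can be computed deterministically in time $\sigma^{1+o(1)}\log U\log C$.

All numbers passed to (F2) below have $O(L)$ bits, so each call takes $O(\sigma^{1+\eta}L^2)$ time.

## 3. Structure of the optimal shipments in a window

### 3.1. Extreme margins

Let $\boldsymbol\ell$ be a nonnegative integral vector on $I\cup J$ with
$$w=\sum_{j\in J}\ell_j-\sum_{i\in I}\ell_i\ge0 .$$
It defines a *window* of *width* $w$:
$$W(\boldsymbol\ell)=\{\text{margins }\mathbf r\mid r_i\ge\ell_i\ (i\in I),\ \ r_j\le\ell_j\ (j\in J)\}.$$
For each $v\in I$, the window contains the *extreme margin* $\mathbf r^v=\boldsymbol\ell+w\mathbf e_v$. We write $\mathbf x_v$ for the row $(x_{vj})_{j\in J}$ of a solution $\mathbf x$.

**Lemma 3.1.** *Let $\mathbf r\in W(\boldsymbol\ell)$ and $v\in I$. Let $\mathbf x$ and $\mathbf x'$ be integral optimal solutions of $[A,\mathbf r]$ and $[A,\mathbf r^v]$, respectively. Then:*

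(a) *$[A,\mathbf r]$ has an integral optimal solution whose row $v$ is at most $\mathbf x'_v$;*

(b) *$[A,\mathbf r^v]$ has an integral optimal solution whose row $v$ is at least $\mathbf x_v$.*

*Proof.* Regard $\mathbf x'-\mathbf x$ as a nonnegative flow, directing $(i,j)$ from $i$ to $j$ when $x'_{ij}>x_{ij}$ and from $j$ to $i$ when $x'_{ij}<x_{ij}$. The net outflow is $\ell_i-r_i\le0$ at $i\in I\setminus\{v\}$, and $r_j-\ell_j\le0$ at $j\in J$. The flow therefore decomposes integrally into directed cycles and simple directed paths starting at $v$.

Let $\mathbf z$ be the part of $\mathbf x'-\mathbf x$ carried by the cycles. Every entry of $\mathbf x+\mathbf z$ and of $\mathbf x'-\mathbf z$ lies between the corresponding entries of $\mathbf x$ and $\mathbf x'$. These two vectors are thus feasible for $[A,\mathbf r]$ and $[A,\mathbf r^v]$, respectively. Optimality of $\mathbf x$ and $\mathbf x'$ gives $\mathbf c\cdot\mathbf z\ge0$ and $\mathbf c\cdot\mathbf z\le0$, so both vectors are optimal.

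A simple path starting at $v$ never enters $v$. Hence $\mathbf x'_v-\mathbf x_v-\mathbf z_v\ge\mathbf 0$. This proves (a) with $\mathbf x+\mathbf z$, and (b) with $\mathbf x'-\mathbf z$. □

### 3.2. Pruning the arc set

Call $A$ *sufficient* for $\boldsymbol\ell$ if $[A,\mathbf r]$ and $[I\times J,\mathbf r]$ have the same optimal value for every $\mathbf r\in W(\boldsymbol\ell)$. The following procedure takes a sufficient set $A$ and a reference margin $\mathbf r^0\in W(\boldsymbol\ell)$.

**procedure** PRUNE$(A,\boldsymbol\ell,\mathbf r^0)$;
**begin**
&emsp;find an integral optimal solution $\mathbf x^0$ of $[A,\mathbf r^0]$ whose support is a forest, and optimal potentials;
&emsp;**for** each $v\in I$ **do begin**
&emsp;&emsp;find an integral optimal solution $\mathbf x'$ of $[A,\mathbf r^v]$ with $\mathbf x'_v\ge\mathbf x^0_v$;
&emsp;&emsp;delete from $A$ every arc $(v,j)$ with $x'_{vj}=0$
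&emsp;**end**;
&emsp;**return** $A$
**end**;

The requirement $\mathbf x'_v\ge\mathbf x^0_v$ anchors all $\mu$ solutions to the same forest. This is what makes a perturbation of the data unnecessary.

**Lemma 3.2.** *The procedure is well defined. Its output $A'$ is sufficient for $\boldsymbol\ell$, contains the support of $\mathbf x^0$, and satisfies*
$$\sum_{j\in J}\max\{\deg_{A'}(j)-1,\,0\}\le\mu(w+1). \tag{3.1}$$

*Proof.* Suppose that, when $v$ is reached, $A$ is sufficient and contains the support of $\mathbf x^0$. Then $\mathbf x^0$ is optimal for $[A,\mathbf r^0]$, and $[A,\mathbf r^v]$ is feasible. By Lemma 3.1(b), the required $\mathbf x'$ exists.

By Lemma 3.1(a), every $\mathbf r\in W(\boldsymbol\ell)$ has an optimal solution on $A$ that avoids the deleted arcs. So does $\mathbf x^0$, since $\mathbf x^0_v\le\mathbf x'_v$. Both properties therefore persist.

The row $\mathbf x'_v-\mathbf x^0_v$ is nonnegative and integral, with sum $\ell_v+w-r^0_v\le w$. Thus $v$ keeps at most $w$ arcs outside the support of $\mathbf x^0$. A forest that meets $t$ nodes of $J$ has at most $\mu+t-1$ arcs, so it contributes at most $\mu-1$ to the left side of (3.1). The other arcs contribute at most $\mu w$. □

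### 3.3. Removing forced shipments

Call a node of $J$ *fixed* if it is not a factory. In every margin used by our algorithm, a fixed node has its original, positive supply or demand. If such a node has only one arc in $A$, the flow on that arc is a known positive constant. We remove the node and the arc, and record only the total removed flow at each $i\in I$ and the total removed cost.

Let $\sigma(A)$ be the number of nodes and arcs that remain. All computations are done on this reduced network. By (3.1), at most $2\mu(w+1)$ arcs of $A'$ meet nodes of $J$ of degree two or more. At most $k$ further arcs meet factories in $J$ of degree one. Hence
$$\sigma(A')=O(\mu(w+1)). \tag{3.2}$$

**Lemma 3.3.** *With $\sigma=\sigma(A)$, the procedure PRUNE can be carried out*

(a) *in time $O(\mu\sigma^{1+\eta}L^2)$;*

(b) *in $O(\mu(w+1)\sigma\log\sigma)$ arithmetic operations, if an integral optimal solution of $[A,\mathbf r^0]$ and optimal potentials are given.*

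*Proof.* An integral optimal solution can be given a forest support in $O(\mu\sigma)$ operations. Insert its positive arcs one at a time into a forest stored by parent pointers. When an arc closes a cycle, send flow around the cycle until some arc empties. The cycle has zero cost by optimality. Since paths have at most $2\mu$ arcs, each insertion takes $O(\mu)$ operations.

For (a), obtain the reference solution from (F2). Potentials follow from $O(\mu)$ Bellman–Ford rounds. For each $v$, subtract the shipments $\mathbf x^0_v$ from the margin $\mathbf r^v$, solve the resulting Hitchcock problem by (F2), and add the shipments back. This minimizes the cost subject to $\mathbf x'_v\ge\mathbf x^0_v$. By Lemma 3.1(b), the result is optimal for $[A,\mathbf r^v]$.

For (b), apply (F1) to $\mathbf x^0$, whose potentials stay optimal as arcs are deleted. The only excess node is $v$, and its excess is at most $w$. The augmenting paths are simple and start at $v$, so they never decrease row $v$. □

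## 4. Enumeration of the vertices

### 4.1. A hierarchy of boxes

Put $p=k-1$. A *box* is a pair $(\mathbf q,s)$, where $s$ is a power of two and $\mathbf q\in\mathbf Z^p$ consists of nonnegative multiples of $s$ with $\sum_tq_t\le\delta$. Define
$$
\begin{aligned}
Y(\mathbf q,s)&=\{\mathbf y\in\Delta\cap\mathbf Z^k\mid q_t\le y_t<q_t+s,\ t=1,\dots,p\},\\
Y^+(\mathbf q,s)&=\{\mathbf y\in\Delta\cap\mathbf Z^k\mid q_t-1\le y_t\le q_t+s,\ t=1,\dots,p\}.
\end{aligned}
$$
Both sets contain the corner $\mathbf y^{\mathbf q}=(\mathbf q,\delta-\sum_tq_t)$. The second contains every point needed to apply test (2.1) to a point of the first.

Let $\boldsymbol\ell(\mathbf q,s)$ consist of the minima of $r_i(\mathbf y)$ for $i\in I$ and the maxima of $r_j(\mathbf y)$ for $j\in J$, taken over $\mathbf y\in Y^+(\mathbf q,s)$. Only its $k$ factory entries depend on the box, and they can be found in constant time. Its window contains $\mathbf r(\mathbf y)$ for every $\mathbf y\in Y^+(\mathbf q,s)$. On this set $|y_t-y_t^{\mathbf q}|\le s$ for $t\le p$, and $|y_k-y_k^{\mathbf q}|\le ps$. Therefore the width satisfies
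$$w\le2ps. \tag{4.1}$$

For $s\ge2$, the *children* of $(\mathbf q,s)$ are the boxes of the form $(\mathbf q+\frac s2\boldsymbol\theta,\frac s2)$ with $\boldsymbol\theta\in\{0,1\}^p$. Their sets $Y$ partition that of the parent. Their sets $Y^+$, and hence their windows, are contained in those of the parent.

The root is $(\mathbf 0,s_1)$, where $s_1$ is the least power of two exceeding $\delta$. For $s\le s_1$, there are $O((\delta/s)^p)$ boxes of side $s$.

### 4.2. The recursive algorithm

The recursion stops at a side $s_0$, a power of two to be chosen below.

**algorithm** FACTORIES;
**begin**
&emsp;$z^*:=+\infty$;
&emsp;SEARCH$(\mathbf 0,s_1,I\times J)$;
&emsp;solve $[\mathrm P(\mathbf y^*)]$ and output its solution together with $\mathbf y^*$
**end**;

**procedure** SEARCH$(\mathbf q,s,A)$;
**begin**
&emsp;$A':=$ PRUNE$(A,\boldsymbol\ell(\mathbf q,s),\mathbf r(\mathbf y^{\mathbf q}))$, working on a copy of $A$;
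&emsp;**if** $s>s_0$ **then**
&emsp;&emsp;**for** each child $(\mathbf q',s/2)$ **do** SEARCH$(\mathbf q',s/2,A')$
&emsp;**else begin**
&emsp;&emsp;tabulate $f$ on $Y^+(\mathbf q,s)$ by augmentations in $A'$;
&emsp;&emsp;**for** each $\mathbf y\in Y(\mathbf q,s)$ that passes test (2.1) **do begin**
&emsp;&emsp;&emsp;$z:=f(\mathbf y)+g(\mathbf y)$;
&emsp;&emsp;&emsp;**if** $z<z^*$ **then** $(\mathbf y^*,z^*):=(\mathbf y,z)$
&emsp;&emsp;**end**
&emsp;**end**
**end**;

**Theorem 4.1.** *For fixed $k\ge3$ and $\eta>0$, the algorithm FACTORIES solves [P] deterministically in time*
$$O\Big(\big(\mu^{k/(k-1)+\eta}\,\delta^{k-1}+\mu(mn)^{1+\eta}\big)L^2\Big)$$
*with exactly $|\mathcal V|\le\binom{\delta+k-1}{k-1}$ evaluations of $g$.*

*Proof.* The set $I\times J$ is sufficient for the root. By Lemma 3.2 and the nesting of the windows, every call of SEARCH receives a set that is sufficient for its own window. The tabulated values are therefore correct. The sets $Y$ of the leaves partition $\Delta\cap\mathbf Z^k$. By Lemma 2.1, $g$ is evaluated once at each point of $\mathcal V$ and nowhere else, and the output is optimal.

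For the running time, choose $s_0$ with $\mu^{1/p}\le s_0<2\mu^{1/p}$. Use Lemma 3.3(a) with $\eta'=\min\{\eta,1\}/2$ in place of $\eta$.

*The root.* Pruning at the root and solving the final Hitchcock problem take $O(\mu(mn)^{1+\eta}L^2)$ time.

*The other calls of PRUNE.* By (3.2) and (4.1), a box of side $s<s_1$ receives a network of size $O(\mu s)$ from its parent. Summing over the powers of two $s\ge s_0$, these calls take time of order
$$
\sum_{s}\Big(\frac\delta s\Big)^p\mu(\mu s)^{1+\eta'}L^2
=O\big(\delta^p\mu^{2+\eta'}s_0^{\,1+\eta'-p}L^2\big)
=O\big(\delta^p\mu^{1+1/p+\eta}L^2\big).
$$
The series is geometric because $p-1-\eta'\ge\frac12$.

*The leaves.* The set $Y^+(\mathbf q,s)$ is connected under the steps $\pm(\mathbf e_t-\mathbf e_k)$, since each of its points can be moved to the least corner by lowering the first $p$ coordinates. A depth-first walk from $\mathbf y^{\mathbf q}$ covers it in $O(s^p)$ steps. By (F1), each step needs one augmentation, in a network of size $O(\mu s_0)$. All the leaves together have $O(\delta^p)$ steps and thus take
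$$O\big(\delta^p\mu s_0\log(2\mu)\big)=O\big(\delta^p\mu^{1+1/p+\eta}\big)$$
operations.

Since $1+1/p=k/(k-1)$, the theorem follows. □

Replacing (F2) by augmentations gives a larger exponent of $\mu$, but removes the dependence on $L$.

**Theorem 4.2.** *For fixed $k\ge3$, problem [P] can be solved with $|\mathcal V|$ evaluations of $g$ and*
$$O\big(\mu^{(k-1)/(k-2)}\delta^{k-1}\log^2(m+n)+\mu mn\,\delta\log(m+n)+H(m,n)\big)$$
*arithmetic operations.*

*Proof.* Choose $s_0$ with $\mu^{1/(p-1)}\le s_0<2\mu^{1/(p-1)}$, and use Lemma 3.3(b). The reference solution at the root and the final solution cost $O(H(m,n))$. Pruning at the root costs $O(\mu mn\,\delta\log(m+n))$.

Every other box obtains its reference solution from that of its parent by $O(s)$ augmentations. Its network has size $O(\mu\min\{s,|J|\})$. The boxes of side $s$ therefore cost
$$O\big((\delta/s)^p\,\mu^2s\min\{s,|J|\}\log(m+n)\big).$$
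For $p\ge3$ the sum over $s\ge s_0$ is $O(\delta^p\mu^2s_0^{2-p}\log(m+n))$. For $p=2$ it is $O(\delta^2\mu^2\log^2(m+n))$, since the terms decrease geometrically once $s>|J|$. The leaves cost $O(\delta^p\mu s_0\log(m+n))$. Substituting $s_0$ gives the bound. □

## 5. The nondegenerate case

Let $k=3$. In this section only, we impose Assumption 3.1 of [11].

**Assumption 5.1.** For every $\mathbf y\in\Delta$, the optimal solution of $[\mathrm P(\mathbf y)]$ is unique and has at least $m+n-3$ positive entries.

Here Kuno's approach by dual pivots applies, and we only make each pivot cheaper. To do so we combine two known devices. One is the use of heaps of cost differences for unbalanced problems (see [5]). The other is the two-dimensional tree structure of Frederickson [9], with which Eppstein [8] performs dual pivots in time proportional to the square root of the number of arcs.

### 5.1. Moving between unit triangles

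The lines on which some $y_t$ is an integer cut $\Delta$ into $\delta^2$ unit triangles. The next lemma restates, in the form we need, the structure found in [11, Section 3].

**Lemma 5.1.** *Under Assumption 5.1, each unit triangle has a spanning tree that is an optimal basis throughout the triangle. The trees of two triangles with a common side are equal or differ by one dual pivot.*

*Proof.* Let $B$ be an optimal basis at an interior point of a unit triangle. The flow on a tree arc is the net supply of one side of that arc. On the plane $y_1+y_2+y_3=\delta$ it is therefore an integer constant or has the form $\pm y_t+{}$integer. Thus the polygon $F_B$ on which $B$ is feasible contains the whole triangle.

At a vertex of $F_B$, two basic variables with nonparallel zero lines vanish, and by assumption no third one does. Consequently no basic variable is identically zero, and exactly one vanishes along each side of $F_B$.

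Let $\mathbf y^\circ$ be the midpoint of a side shared with another unit triangle. If all basic variables are positive at $\mathbf y^\circ$, then $B$ serves both triangles. Otherwise exactly one tree arc $e$ is empty there. Among the arcs that cross the cut defined by $e$ in the opposite direction, choose one of least reduced cost, and exchange it for $e$. Such an arc exists because the problem is feasible beyond $\mathbf y^\circ$.

The new tree is dual feasible, and it is primal feasible just beyond $\mathbf y^\circ$. It therefore serves the second triangle. It is the only such tree, because in the interior of a triangle the tree is the support of the unique optimal solution. □

### 5.2. Cost of a pivot

**Lemma 5.2.** *After $O(mn)$ operations of preprocessing, each passage to an adjacent triangle, including the computation of $f$ at its vertices, takes $O(\mu\log(m+n))$ operations.*

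*Proof.* Root the tree in $I$ and store parent pointers. Tree paths have $O(\mu)$ arcs, and the nodes of $I$ have $O(\mu)$ ancestors in total. Hence $O(\mu)$ operations suffice to update the flows and $f$, to detect the leaving arc, to update the pointers, and to find the partition of $I$ defined by any tree arc. It remains to find the entering arc.

*Reduction to the side $I$.* Assign each $j\in J$ to a tree neighbour $h(j)$, and store potentials $\pi_i$ only for $i\in I$. The reduced cost of $(i,j)$ is
$$c_{ij}-c_{h(j)j}-\pi_i+\pi_{h(j)}.$$
For each ordered pair $i,i'\in I$, keep in a heap the numbers $c_{ij}-c_{i'j}$ with $h(j)=i'$. Let $\gamma(i,i')$ be their minimum, or $+\infty$ if there are none.

If the leaving arc is $(h(j),j)$, reassign $j$ to another tree neighbour. One exists because all supplies and demands are positive at $\mathbf y^\circ$. The reassignment takes $O(\mu)$ heap operations and changes two columns of $\gamma$.

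Now every $j$ lies on the same side of the cut as $h(j)$. Name the two parts $I_1,I_2$ of $I$ according to the direction of the entering arc. We must minimize
$$\gamma(i,i')-\pi_i+\pi_{i'} \tag{5.1}$$
over $I_1\times I_2$, and then add the minimum to $\pi$ on $I_1$.

*A cyclic order.* Maintain a cyclic order of $I$ in which the two sides of every tree arc are intervals. A depth-first order has this property. Deleting an arc splits the order into two cyclic orders with the same property.

To insert an arc $(i,j)$, open the first order next to $i$. Open the second between two branches at $j$, or next to $h(j)$ if $j$ has only one branch. Then concatenate the two. For every old arc, the side away from the new arc remains an interval, so the property is preserved. The two gaps are found in $O(\mu)$ operations. A pivot thus needs $O(1)$ splits and concatenations.

*Minima over intervals.* Store the sequences in 2–3 trees [1], whose $O(\mu)$ nodes represent intervals. For every ordered pair $X,X'$ of nodes of equal height, store a minimizer of (5.1) over $X\times X'$. Each entry is obtained in constant time from the entries of the children.

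A split, a concatenation, or a change of two columns of $\gamma$ affects $O(\log(2\mu))$ nodes. Recomputing all entries that involve these nodes, from the bottom up, takes $O(\mu\log(2\mu))$ operations.

Once $I_1$ and $I_2$ occupy separate trees, pair the root of the lower tree with all nodes of the same height in the other. These $O(\mu)$ entries give the required minimum. Shifting $\pi$ on $I_1$ changes (5.1) by a constant on each $X\times X'$, so the stored minimizers remain valid.

Finally, the initial heaps and tables can be built in $O(mn)$ operations. □

**Theorem 5.3.** *For $k=3$ and under Assumption 5.1, problem [P] can be solved with $|\mathcal V|$ evaluations of $g$ and $O(\mu\log(m+n)\,\delta^2+H(m,n))$ arithmetic operations.*

*Proof.* Solve the Hitchcock problem at the centroid of one unit triangle. Visit all the triangles by a depth-first walk with $O(\delta^2)$ passages, and tabulate $f$ using Lemma 5.2. Then select $\mathbf y^*$ by Lemma 2.1 and solve $[\mathrm P(\mathbf y^*)]$. □

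*Remark.* When $m$ and $n$ are comparable, Theorem 5.3 does not improve Kuno's nondegenerate bound. We also do not know whether the exponent $k/(k-1)$ in Theorem 4.1 is optimal. In particular, it remains open whether degenerate problems with three factories can be solved in time almost linear in $\mu$ per production vector.
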